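# Logarithmic Context Suffices for Near-Optimal Control in Every Finite POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many recent actions and observations a policy must see to act near-optimally in a partially observable Markov decision process (POMDP) with effective horizon $H$. Existing logarithmic bounds require filter stability or a related condition. Without one, the available upper bound is linear in $H$, and no constant suffices. We close this gap. In every finite POMDP, stationary policies with context length $C\ln H+l_0$ reproduce the state–action occupancy of any history-dependent policy to accuracy $\varepsilon$, and hence all of its normalized reward and cost values. The slope $C$ is explicit and independent of $\varepsilon$, and $l_0$ is independent of $H$. We also show that the logarithm is necessary, that the slope must be doubly exponential in the number of states, and that $l_0$ has no computable bound. The proof makes a controller record its memory in actions that cause no lasting harm, and then projects its occupancy measure onto finite windows.

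## 1 Introduction

An agent in a POMDP cannot see the state of its environment, so its best action may depend on everything that has happened so far. Many learned policies, such as those based on stacked frames or fixed-context sequence models, read only the last $l$ actions and observations. Before asking how to train such a policy, one should know how large $l$ must be for a good one to exist.

Existing answers assume that the past can be forgotten. Under filter stability, a recent window nearly determines the belief, and a context logarithmic in the horizon is enough (Kara and Yüksel, 2022; Anjarlekar et al., 2025; Jordan and Kamgarpour, 2026). Golowich et al. (2022) derive filter stability from informative observations. These assumptions exclude tasks in which a cue appears once and matters forever. Sharan et al. (2018) need no such assumption, but they study average prediction error, where a mistake has no later consequences.

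Much less is known for arbitrary POMDPs. A context of length $H\ln(1/\varepsilon)$ trivially suffices. For the long-run average reward, Chatterjee et al. (2022) prove that finite-state controllers are near-optimal, and they give an example in which every fixed context length fails. Kutay et al. (2026) also separate recursive memory from sliding windows. To our knowledge, the growth of the required context has remained undetermined between unbounded and linear.

Our starting point is the policy transfer of Zaccaria et al. (2026, Proposition 1(b)), developed for primal–dual learning in constrained POMDPs. They normalize the window–action occupancy measure of an auxiliary process and obtain one stationary policy that preserves reward and cost together. Their auxiliary process modifies the environment, and filter stability makes the modification small. We instead modify the agent, so that its recent actions reveal its memory. The window then need not approximate the belief at all.

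This raises three difficulties. First, a wrong action may be irreversible, so we must find actions that can safely carry a message. Second, the reader of a window does not know which actions were forced and which were chosen. Third, near-optimal controllers can be arbitrarily large, so the decay rate of the decoding error must not depend on their size.

**Contributions.**

1. We prove that context length $C\ln H+l_0(\varepsilon)$ suffices in every finite POMDP, for all rewards and costs at once, with an explicit $C$ independent of $\varepsilon$ (Theorem 1).
2. We prove a logarithmic lower bound with a doubly exponential slope (Theorem 2). This characterizes the context schedules that work in all finite POMDPs (Corollary 1).
3. We show that polynomial context can be necessary at horizons beyond any computable bound, so $l_0$ cannot be made explicit (Theorem 3).

**Notation.** We write $\|\cdot\|$ for total variation distance. A *factor* of a word is a contiguous subword. The *smallest* set in a family is one that is contained in all the others.

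## 2 POMDP

A POMDP is a tuple $\mathcal P=(\mathcal S,\mathcal A,\mathcal O,P,\rho)$ with finite state, action and observation sets, where $|\mathcal A|\ge2$. The initial state is $s_0\sim\rho$. At time $t\ge0$ the agent chooses $a_t$, and then $(s_{t+1},o_{t+1})\sim P(\cdot\mid s_t,a_t)$. Let $n=|\mathcal S|$, and let $p$ be the least positive entry of $P$.

**Histories and policies.** We call $y_{t+1}=(a_t,o_{t+1})$ a *letter* and $h_t=y_1\cdots y_t$ the *history*. A policy $\pi$ maps histories to action distributions. The *window* $g_t$ consists of the last $\min(t,l)$ letters. Let $\Pi_l$ be the class of stationary, possibly randomized policies $\pi(\cdot\mid g_t)$. These classes increase with $l$.

A *controller* $\sigma$ has a finite memory set, an initial memory, an action rule $\sigma(\cdot\mid m)$, and a deterministic update $m\mapsto m\cdot y$.

**Objective.** For $\gamma\in[0,1)$, put $H=1/(1-\gamma)$ and

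$$d^\pi_\gamma(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s,\ a_t=a).$$

The normalized value of a reward or cost $r:\mathcal S\times\mathcal A\to[0,1]$ is $\langle d^\pi_\gamma,r\rangle$. The *loss* of $\pi$ is its gap to the best normalized value over all policies. We study

$$l^\star(\gamma,\varepsilon)=\min\big\{l:\ \text{every policy }\pi\text{ has some }\pi^g\in\Pi_l\text{ with }\|d^\pi_\gamma-d^{\pi^g}_\gamma\|\le\varepsilon\big\}.$$

At this context length, every reward admits a window policy with loss at most $\varepsilon$. Likewise, an optimal policy under any number of cost constraints can be matched to within $\varepsilon$ in its reward and in each cost.

Windows shorter than $l$ are complete histories. Copying $\pi$ on them gives

$$\|d^\pi_\gamma-d^{\pi^g}_\gamma\|\le\gamma^l.\tag{1}$$

Under a controller, $(s_t,m_t,a_t)$ is a finite Markov chain. Its empirical state–action frequencies therefore converge almost surely. We denote the expected limit by $d^\sigma$, so that $d^\sigma_\gamma\to d^\sigma$ as $\gamma\to1$.

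## 3 Finite-window Approximation

We first give a condition under which a policy can be transferred to $\Pi_l$. We then reduce arbitrary policies to controllers and identify the actions that a controller can use for signaling. Proofs are in Appendix A.

### 3.1 Projection onto Windows

Fix a policy $\pi$, a time $T_0$, and an event $E$ determined by the states and letters up to time $T_0$. Put $\chi_t=1$ for $t<T_0$ and $\chi_t=\mathbf 1_E$ for $t\ge T_0$. Define

$$\mu(g,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[\chi_t\mathbf 1\{g_t=g,a_t=a\}\big],\qquad
\pi^g(a\mid g)=\frac{\mu(g,a)}{\sum_{a'}\mu(g,a')},\tag{2}$$

with an arbitrary choice when the denominator is zero. This is the normalization used by Zaccaria et al. (2026), which is classical for fully observed states (Altman, 1999). The weight $\chi_t$ lets us discard a small set of bad runs.

**Proposition 1 (Policy Transfer).** *Suppose that some $\psi\in\Pi_l$ satisfies $\mathbb E_\pi[\chi_t\|\pi(\cdot\mid h_t)-\psi(\cdot\mid g_t)\|]\le\delta$ for every $t$. Then*

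$$\|d^\pi_\gamma-d^{\pi^g}_\gamma\|\le\Pr\nolimits_\pi(E^c)+2\delta H.$$

### 3.2 Reduction to Controllers

We use the following published result.

**Fact 1** (Chatterjee et al., 2022, with the identification of the limit due to Rosenberg et al., 2002, and Venel and Ziliotto, 2016). *For every finite POMDP and reward $r$, the limit $v(r)=\lim_{\gamma\to1}\sup_\pi\langle d^\pi_\gamma,r\rangle$ exists. For every $\varepsilon>0$, some controller $\sigma$ with a deterministic action rule satisfies $\langle d^\sigma,r\rangle\ge v(r)-\varepsilon$.*

A minimax argument extends this to all rewards simultaneously.

**Proposition 2 (Finitely Many Controllers).** *For every $\varepsilon>0$, there are $\gamma_0<1$ and a finite family $\mathcal F$ of controllers such that, for all $\gamma\ge\gamma_0$ and all policies $\pi$, some $\sigma\in\mathcal F$ satisfies $\|d^\pi_\gamma-d^\sigma\|\le5\varepsilon$.*

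### 3.3 Harmless Actions

Fix a controller $\sigma$. For each recurrent class $Q$ of the chain $(s_t,m_t)$, let $d_Q$ be its stationary state–action distribution. The next definition adapts the super-supports of Chatterjee et al. (2022).

A *configuration* is a map $c$ from a nonempty set $\operatorname{dom}c\subseteq\mathcal S$ to recurrent classes that has a *witness*: a memory $m$ with $(s,m)\in c(s)$ for all $s\in\operatorname{dom}c$. Its *allowed actions* are

$$\mathcal A(c)=\{a:\ \sigma(a\mid m)>0\text{ for some witness }m\text{ of }c\}.$$

For $y=(a,o)$ with $a\in\mathcal A(c)$, set

$$(c\cdot y)(s')=c(s)\quad\text{whenever }s\in\operatorname{dom}c\text{ and }P(s',o\mid s,a)>0.$$

To see that this is consistent, take any witness $m$ with $\sigma(a\mid m)>0$. Recurrent classes are closed, so $(s',m\cdot y)\in c(s)$. They are disjoint, so the value does not depend on $s$. Hence $c\cdot y$ is a configuration with witness $m\cdot y$ whenever its domain is nonempty.

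Let $\Gamma$ be the graph on pairs $(s,c)$ with $s\in\operatorname{dom}c$. It has an edge $(s,c)\to(s',c\cdot y)$, labeled $y=(a,o)$, whenever $a\in\mathcal A(c)$ and $P(s',o\mid s,a)>0$.

The class $Q=c(s)$ is constant along every path of $\Gamma$. After any sequence of allowed actions, the agent can therefore restart $\sigma$ from a witness and obtain the same frequencies $d_Q$, even though it may not know $Q$.

A *component* is a closed, strongly connected set $Z$ of nodes of $\Gamma$. Its *language* $L(Z)$ is the set of labels of its finite paths. The range of a configuration has at most $n$ elements and never gains an element along a path. A component thus contains at most $(n+1)^n$ configurations and at most

$$N:=(2n+2)^n$$

nodes, regardless of the size of $\sigma$.

The following lemma uses the synchronizing-word technique of symbolic dynamics (Lind and Marcus, 1995).

**Lemma 1 (Test Words).** *Each component language $L$ has a finite subset $U(L)$ of words of length at most $N^3$ with the following property. Suppose that $w$ labels a path in a component with language $L$, that the path ends at $(s,c)$, and that every word of $U(L)$ is a factor of $w$. Then:*

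*(a) $L$ is the smallest component language containing $w$;*

*(b) $\mathcal A(c)=\{a:\ w(a,o)\in L\text{ for some }o\}$.*

Once the test words have appeared, a reader of the window knows which actions are allowed. It can then tell a chosen action from a forced one.

## 4 Algorithm

We now modify $\sigma$ so that it repeatedly writes down its configuration. Storing information in one's own actions is a familiar device in repeated games with bounded recall (e.g., Lehrer and Solan, 2009). Here the opportunities to write are random, and they depend on the information being stored.

Order the actions, and call a time with $|\mathcal A(c)|\ge2$ a *choice*. Each choice produces one bit: $0$ if the least allowed action is played, and $1$ otherwise. We use three routines, all of which play only allowed actions.

- **Send$(x)$.** Play the forced actions until a choice arises. Then play the least allowed action if $x=0$, and the second least if $x=1$.
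- **Show$(v)$.** Play uniformly random allowed actions for $2N^3$ steps, then Send$(1)$. Repeat until those $2N^3$ steps have contained $v$ as a factor.
- **Run.** Follow $\sigma$ for $B$ steps, starting from a fixed witness of the current configuration.

Give the configurations distinct binary names of a common length $D$, and put $K=B+D+2N^3+1$.

> **Algorithm 1: Signaling controller $\bar\sigma$**
>
> **Input:** a controller $\sigma$ and integers $T,B,J$.
>
> **Warm-up.** Follow $\sigma$ for $T$ steps, reaching memory $m$. For each $s$ with $(s,m)$ recurrent, let $c(s)$ be the class of $(s,m)$. From now on, update $c$ after every letter. Play uniformly random allowed actions for $2T$ steps. Let $\hat L$ be the smallest component language containing the word formed by the last $T$ letters.
>
> **Repeat the following cycle.**
> 1. Send each bit of the marker $0^K1$.
> 2. Send the name of the configuration held at the end of line 1, then Send$(1)$.
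> 3. Show$(v)$ for each $v\in U(\hat L)$.
> 4. Repeat $J$ times: Run, then Send$(1)$.
>
> If an instruction is ever undefined, play a fixed action forever.

The internal state is finite and is updated deterministically by the letters, so $\bar\sigma$ is a controller. Put $T_0=3T$. Let $E$ be the event that $(s_T,m_T)$ is recurrent, $(s_{2T},c_{2T})$ lies in a component $Z$, and $\hat L=L(Z)$. Our window policy is the projection (2) of $\bar\sigma$. Define

$$C:=\big(|\mathcal A|/p\big)^{12(2n+2)^{3n}}.\tag{3}$$

**Proposition 3 (Signaling).** *For every controller $\sigma$ and $\varepsilon\in(0,1)$, there are $T,B,J$ and $\Lambda<\infty$ such that:*

*(a) $\Pr_{\bar\sigma}(E^c)\le\varepsilon$ and $\|d^{\bar\sigma}-d^\sigma\|\le4\varepsilon$;*

*(b) for every $l$, some $\psi\in\Pi_l$ satisfies $\mathbb E_{\bar\sigma}[\chi_t\|\bar\sigma(\cdot\mid h_t)-\psi(\cdot\mid g_t)\|]\le\Lambda e^{-l/C}$ for all $t$.*

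Two complete cycles determine the internal state of $\bar\sigma$. Decoding can therefore fail only if a fixed number of calls to Send and Show fill most of the window. Each call continues until it succeeds, and its duration has an exponential tail governed by $N$. The size of $\sigma$ and the accuracy $\varepsilon$ affect only the prefactor $\Lambda$.

## 5 Theoretical Guarantees

**Theorem 1 (Logarithmic Context).** *For every finite POMDP $\mathcal P$ and $\varepsilon>0$, there is $l_0(\mathcal P,\varepsilon)<\infty$ such that, with $C$ as in (3),*

$$l^\star(\gamma,\varepsilon)\le C\ln H+l_0(\mathcal P,\varepsilon)\qquad\text{for all }\gamma\in[0,1).$$

In particular, context length $\lceil 2C\ln H\rceil$ gives vanishing loss as $H\to\infty$. The next result shows that both the logarithm and a doubly exponential slope are needed.

**Theorem 2 (The Slope).** *For every $k\ge1$, there are a reward and a POMDP with $5k+1$ states, $k+2$ actions, two observations and $p=1/2$ for which the following holds. If*

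$$l\le2^{2^k-2}\ln H,$$

*then every policy in $\Pi_l$ has loss at least $\frac1{2k}-O_k(H^{-1/4})$. This remains true if the policy also sees the time $t$.*

When $p=1/2$ and $|\mathcal A|\le n$, the worst-case slope thus lies between $\exp\exp(\Omega(n))$ and $\exp\exp(O(n\ln n))$.

**Corollary 1 (Universal Schedules).** *The best loss in $\Pi_{l(H)}$ tends to zero as $H\to\infty$ for every finite POMDP and reward if and only if $l(H)/\ln H\to\infty$.*

*Proof.* If the ratio diverges, then $l(H)$ eventually exceeds the bound of Theorem 1 for each $\varepsilon$. Otherwise the ratio is bounded along a sequence $H\to\infty$, and Theorem 2 applies along that sequence for some $k$. ∎

Finally, the horizon at which the logarithmic behavior begins cannot be bounded effectively.

**Theorem 3 (The Additive Term).** *For every computable function $f$, there are a POMDP $\mathcal P$ with rational parameters, a reward, and a horizon $H\ge f(\mathcal P)$ at which every policy in $\Pi_l$ with $l\le H^{1/150}$ has loss greater than $1/10$.*

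Consequently, no bound $l^\star(\gamma,1/10)\le C'(\mathcal P)\ln H+l_0'(\mathcal P)$ holds with both $C'$ and $l_0'$ computable.

### 5.1 Proof of Theorem 1

It suffices to achieve accuracy $12\varepsilon$ for $\varepsilon\in(0,1)$. Take $\mathcal F$ and $\gamma_0$ from Proposition 2, and apply Proposition 3 to each $\sigma\in\mathcal F$. Since $\mathcal F$ is finite, we may use a common $\Lambda\ge1$. We may also increase $\gamma_0$ so that $\|d^{\bar\sigma}_\gamma-d^{\bar\sigma}\|\le\varepsilon$ for all $\sigma\in\mathcal F$ and $\gamma\ge\gamma_0$.

Fix $\gamma\ge\gamma_0$ and a policy $\pi$. Choose $\sigma$ by Proposition 2, and let $\pi^g$ be the projection (2) of $\bar\sigma$. Propositions 1–3 give

$$\|d^\pi_\gamma-d^{\pi^g}_\gamma\|\le
\underbrace{\|d^\pi_\gamma-d^\sigma\|}_{\le5\varepsilon}
+\underbrace{\|d^\sigma-d^{\bar\sigma}\|}_{\le4\varepsilon}
+\underbrace{\|d^{\bar\sigma}-d^{\bar\sigma}_\gamma\|}_{\le\varepsilon}
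+\underbrace{\|d^{\bar\sigma}_\gamma-d^{\pi^g}_\gamma\|}_{\le\varepsilon+2\Lambda He^{-l/C}}.$$

The sum is at most $12\varepsilon$ once $l\ge C\ln H+C\ln(2\Lambda/\varepsilon)$. For $\gamma<\gamma_0$, use (1) with any $l$ such that $\gamma_0^l\le\varepsilon$. ∎

## 6 Hard Instances

In both instances, the observations are independent fair bits in every state. The first one, $b=o_1$, is a secret that the agent must later repeat by playing $\mathsf{say}_b$. Combining an initial cue with a trap follows the counterexample of Chatterjee et al. (2022). The analyses are in Appendix B.

**A counter that leaves no freedom (Theorem 2).** The states are $\mathsf{dead}$, $\mathsf{start}_j$, and $(b,j,x)$, where $j\in\{1,\dots,k\}$ and $b,x\in\{0,1\}$. The initial state is $\mathsf{start}_j$ with $j$ uniform, and any action moves it to $(o_1,j,0)$. The actions are $1,\dots,k,\mathsf{say}_0,\mathsf{say}_1$. In state $(b,j,x)$:

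- action $i$ is illegal if $j<i$ and $x=0$, or if $j=i$ and $x=1$;
- action $\mathsf{say}_{b'}$ is illegal if $x=0$ or $b'\ne b$.

An illegal action leads to the absorbing state $\mathsf{dead}$. After a legal action, observation $0$ sets $x=0$. Observation $1$ flips $x$ if $j\le i$, where a $\mathsf{say}$ action counts as $i=k+1$. The reward is $0$ in $\mathsf{dead}$ and $1$ elsewhere.

The environment thus checks one hidden bit of a binary counter. The agent can safely mention $b$ only when the counter is full.

**Rare safe trials (Theorem 3).** A probabilistic automaton $\mathcal B$ has an initial distribution, a stochastic matrix for each symbol of an alphabet $\Sigma$, and a set of accepting states. Let $\alpha(w)$ be its acceptance probability on $w$.

**Fact 2** (Paz, 1971). *Given $\mathcal B$ with rational probabilities, it is undecidable whether $\alpha(w)>1/2$ for some $w$.*

Let $q\ge2$ be a common denominator of these probabilities. For $W=w_1\#\cdots w_j\#w'$ with $w_i,w'\in\Sigma^*$, put

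$$F(W)=\prod_{i=1}^j\alpha(w_i),\qquad G(W)=\prod_{i=1}^j(1-\alpha(w_i)).$$

Comparing these products is an amplification device used by Gimbert and Oualhadj (2010).

The POMDP $\mathcal P_{\mathcal B}$ has actions $\Sigma\cup\{\#,\mathsf{say}_0,\mathsf{say}_1\}$ and absorbing states $\mathsf{win}$ and $\mathsf{lose}$. The reward is $1$ in $\mathsf{win}$ and $0$ elsewhere. After the first step, play proceeds in *rounds*, each with two parts.

- *Idle period.* A hidden flag is raised at the start. Playing $\#$ is called *waiting*. After a wait, observation $0$ raises the flag, while observation $1$ lowers it with probability $1/2$ and otherwise leaves it unchanged. Any other action *launches* a trial. The launch *fails*, leading to $\mathsf{lose}$, if the flag is raised.
- *Trial.* The agent types a string $W$ over $\Sigma\cup\{\#\}$ and ends it with some $\mathsf{say}_{b'}$. The outcome is a *hit* with probability $\frac12q^{-|W|}F(W)$ and a *miss* with probability $\frac12q^{-|W|}G(W)$. Otherwise a new round begins. A hit with $b'=b$ leads to $\mathsf{win}$. Any other hit, and any miss, leads to $\mathsf{lose}$.

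A trial needs only finitely many states. A hidden fair coin decides whether all the $w_i$ must be accepted or all must be rejected, and $\mathcal B$ restarts after each $\#$. A hidden activity bit survives each typed symbol with probability $1/q$ and is cleared if the requirement fails. If it is still set at the end, the outcome is a hit or a miss according to the coin.

## 7 Conclusion & Future Work

We determined how the context needed for near-optimal control grows with the horizon in arbitrary finite POMDPs. Logarithmic growth always suffices and is sometimes necessary. The mechanism is that an agent can preserve old information by repeating it in harmless actions.

These results concern the existence of policies and their normalized values. They do not provide an efficient learning algorithm, and the earlier bounds remain preferable when filter stability holds. It remains open to close the gap between $n$ and $n\ln n$ in the top exponent of the slope, and to decide whether a fixed POMDP can require unbounded but sublogarithmic context.

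# Supplementary Material

## A Proofs for the Upper Bound

### A.1 Proof of Proposition 1

Write $\bar{\mathbb E}[f_t]=(1-\gamma)\sum_t\gamma^t\mathbb E_\pi[\chi_tf_t]$. Given the states and letters up to time $t$, the weight $\chi_t$ is known and $a_t\sim\pi(\cdot\mid h_t)$. Hence $\pi^g(\cdot\mid g)$ is the $\bar{\mathbb E}$-conditional mean of $\pi(\cdot\mid h_t)$ given $g_t=g$.

Jensen's inequality gives $\bar{\mathbb E}\|\pi^g(\cdot\mid g_t)-\psi(\cdot\mid g_t)\|\le\delta$. By the triangle inequality, the errors

$$e_t=\mathbb E_\pi\big[\chi_t\|\pi(\cdot\mid h_t)-\pi^g(\cdot\mid g_t)\|\big]$$

satisfy $\sum_t\gamma^te_t\le2\delta H$.

Couple the runs of $\pi$ and $\pi^g$ by using the same transitions and maximally coupled actions until the actions first differ. The probability that they first differ at time $i$ and that $\chi_i=1$ is at most $e_i$. The probability of a difference by time $t$ is therefore at most $\Pr(E^c)+\sum_{i\le t}e_i$. Averaging with weights $(1-\gamma)\gamma^t$ gives $\Pr(E^c)+\sum_i\gamma^ie_i$, as required. ∎

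### A.2 Proof of Proposition 2

Let $r_1,\dots,r_I$ be an $\varepsilon$-net of $[0,1]^{\mathcal S\times\mathcal A}$ in the supremum norm. Fact 1 provides deterministic controllers $\sigma_i$ and $\gamma_0<1$ such that

$$\langle d^\pi_\gamma-d^{\sigma_i},r_i\rangle\le2\varepsilon\qquad\text{for all }i,\ \pi,\ \gamma\ge\gamma_0.$$

For every reward $r$, some $i$ thus has $\langle d^\pi_\gamma-d^{\sigma_i},r\rangle\le4\varepsilon$. By the minimax theorem, there is a probability vector $\nu$ with

$$\Big\|d^\pi_\gamma-\sum_i\nu_id^{\sigma_i}\Big\|=\max_r\Big\langle d^\pi_\gamma-\sum_i\nu_id^{\sigma_i},r\Big\rangle\le4\varepsilon.$$

Rounding $\nu$ to a fixed finite net of the simplex costs another $\varepsilon$.

It remains to realize each mixture as a controller. Store the memories of all the $\sigma_i$, together with the set of indices whose controllers have agreed with every action so far. At each step, draw $i$ from $\nu$ conditioned on that set, and play the action of $\sigma_i$. Along any history, the action probabilities telescope to the $\nu$-mass of the consistent indices. This controller therefore has the same trajectory law as the mixture. ∎

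### A.3 Proof of Lemma 1

We construct words for each component $Z$, and let $U(L)$ collect them over all $Z$ with $L(Z)=L$.

**Words for (a).** Let $Z'$ be a component with $L\not\subseteq L(Z')$, and fix $w^*\in L\setminus L(Z')$. Call a nonempty subset of $Z'$ a *fiber* if all its nodes have the same configuration. There are at most $2^n(n+1)^n=N$ fibers. The *image* of a set under a word is the set of endpoints of paths that start in the set and have that label. Since configurations update deterministically, the image of a fiber is a fiber or is empty.

For any node $z\in Z$ and any fiber, some path from $z$ has a label that makes the image of the fiber empty: walk to the start of a $w^*$-path in $Z$ and follow it. A shortest such path repeats no pair of a node and a fiber, so it has length at most $N^2$.

Partition $Z'$ into at most $N$ fibers, and eliminate their current images one after another along a single path in $Z$. Its label lies in $L\setminus L(Z')$ and has length at most $N^3$. Include one such word for each $Z'$.

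Component languages are closed under taking factors. If $w$ contains all these words and $w\in L(Z')$, it follows that $L\subseteq L(Z')$. This proves (a).

**A word for (b).** Let $\operatorname{conf}(w)$ be the set of configurations at the endpoints of $w$-paths in $Z$. Extending $w$ cannot increase its cardinality. Call $u\in L$ *good* if, for every word $v$, all members of $\operatorname{conf}(uv)$ have the same allowed actions.

Suppose that $u\in L$ is not good. Then two paths with a common label $v$ start at endpoints of $u$-paths and end at configurations $c,c'$ with some $a\in\mathcal A(c)\setminus\mathcal A(c')$. By removing loops from the pair of paths, we may assume $|v|<N^2$. Extend the first path by an edge labeled $(a,o)$. Then $uv(a,o)\in L$. Since $c'$ has no successor under this letter,

$$|\operatorname{conf}(uv(a,o))|<|\operatorname{conf}(uv)|\le|\operatorname{conf}(u)|.$$

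Starting from the empty word, fewer than $N$ such extensions produce a good word $u$ of length at most $N^3$. Include it.

If $w=w_1uw_2$, then $\operatorname{conf}(w)\subseteq\operatorname{conf}(uw_2)$, so all members of $\operatorname{conf}(w)$ have the same allowed actions. Since $Z$ is closed, the right side of (b) equals $\bigcup_{c'\in\operatorname{conf}(w)}\mathcal A(c')$, which is $\mathcal A(c)$. ∎

### A.4 Proof of Proposition 3

Put $\theta=p/|\mathcal A|\le1/2$ and $R=6N^3$. Then $C=\theta^{-2R}\ge2R\theta^{-R}$.

**Warm-up.** The chain $(s_t,m_t)$ reaches a recurrent class almost surely. Under uniformly random allowed actions, $(s_t,c_t)$ is a finite Markov chain with transition graph $\Gamma$. It almost surely reaches a component $Z$ and then produces every word of $U(L(Z))$. There are finitely many starting nodes, so Lemma 1(a) gives $\Pr(E)\to1$ as $T\to\infty$. Fix $T$ with $\Pr(E^c)\le\varepsilon$.

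On $E$, the process stays in $Z$. Moreover, $c_t(s_t)$ always equals the recurrent class $Q$ of $(s_T,m_T)$.

**Duration of a call.** Suppose that $Z$ contains a node with a choice. From any node, a shortest path to a choice uses only forced actions and has length less than $N$. A Send therefore ends within $N$ further steps with conditional probability at least $\theta^N$.

Similarly, $2N^3$ uniformly random steps contain a given word of $U(L(Z))$ with probability at least $\theta^{2N^3}$. It suffices to walk to the start of a path for that word and follow it.

Now consider any moment in a Show. The routine ends if it finishes its current random steps and Send, produces the word in its next random steps, and finishes one more Send. This happens within $4N^3+2N\le R$ steps with probability at least $\theta^R$.

By a *call* we mean a Show, or a Send outside a Show. Given the past, the remaining duration $X$ of any call satisfies $\Pr(X>jR)\le(1-\theta^R)^j$. Consequently,

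$$\mathbb E[X]\le R\theta^{-R}\le C,\qquad
\mathbb E[e^{X/C}]\le\kappa:=\sum_{j\ge0}e^{(j+1)R/C-j\theta^R}<\infty.\tag{4}$$

**Proof of (a).** Choose $B\ge C/\varepsilon$ so large that, from every recurrent pair $(s,m)$, the expected state–action frequencies of $\sigma$ over $B$ steps are within $\varepsilon$ of the stationary distribution of its class. This fixes $K$. Then choose

$$J\ge K+D+2+\max_L|U(L)|.$$

A cycle has at most $2J$ calls. By (4), their total conditional expected duration is at most $2\varepsilon JB$, whereas the Runs take exactly $JB$ steps. Each Run starts from a pair in $Q$, so its conditional expected frequencies are within $\varepsilon$ of $d_Q$.

Apply the strong law for martingale differences with bounded second moments to the call durations and to the Run frequencies. Along the ends of cycles, the limiting fraction of time spent in calls is at most $2\varepsilon$. The limiting frequencies of $\bar\sigma$ are therefore within $3\varepsilon$ of $d_Q$.

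If $Z$ has no choice, every action is forced. The process then agrees with $\sigma$ started from a witness, and its limiting frequencies equal $d_Q$.

Finally, let $Y$ be the expected limiting frequency vector of $\sigma$ started from $(s_T,m_T)$. Then $\mathbb E[Y]=d^\sigma$, and $Y=d_Q$ on $E$. Hence $\|d^{\bar\sigma}-d^\sigma\|\le3\varepsilon+\Pr(E^c)\le4\varepsilon$.

**Proof of (b).** The claim is trivial for $l\le T_0$ if $\Lambda\ge e^{T_0/C}$, so assume $l>T_0$. A window shorter than $l$ is a complete history, and there $\psi$ copies $\bar\sigma$. On a full window, let $w$ be its last $l-T_0$ letters, all of which were produced after the warm-up. Define $\psi$ by the following steps, acting arbitrarily if a step fails.

1. Find the smallest component language $L$ containing $w$.
2. Find the shortest prefix of $w$ that contains all words of $U(L)$. From its end onward, compute the allowed sets by Lemma 1(b), and from them the bits produced at choices.
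3. If the current allowed set is a singleton, play that action.
4. Otherwise, find the first occurrence of $0^K1$ among the computed bits, and read the next $D$ bits as the name of a configuration. Start Algorithm 1 at line 2 from the end of this marker, with that configuration and $\hat L=L$. Update its internal state through the remaining letters, and use its action distribution.

Work on $E$. Suppose first that $Z$ has a choice and that $w$ contains two complete cycles. The first cycle contains all the test words, so steps 1–3 are correct by Lemma 1. The second supplies a marker and a name among the computed bits.

There are no false markers. A name produces $D$ bits, each random stretch of a Show produces at most $2N^3$, and a Run produces at most $B$. Each of these is followed by a $1$, and $K$ exceeds all three lengths. Step 4 therefore recovers the exact internal state, and $\psi(\cdot\mid g_t)=\bar\sigma(\cdot\mid h_t)$.

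From the start of $w$, finishing the current cycle and two more takes at most $3JB$ Run steps and $6J$ calls. By (4), iterated conditioning and Markov's inequality, the probability that $w$ lacks two complete cycles is at most

$$\kappa^{6J}\,e^{(3JB+T_0)/C}\,e^{-l/C}.$$

If $Z$ has no choice, steps 1–3 succeed as soon as $w$ contains all the test words. Forced actions are also uniformly random allowed actions. The failure probability is therefore at most

$$\max_L|U(L)|\,(1-\theta^R)^{\lfloor(l-T_0)/R\rfloor}.$$

Since $\theta^R/R\ge1/C$, both bounds are at most $\Lambda e^{-l/C}$ for some $\Lambda$ independent of $l$ and $t$. ∎

## B Proofs for the Lower Bounds

### B.1 Proof of Theorem 2

Define a counter by $X_1=0$ and

$$X_{t+1}=\begin{cases}0,&o_{t+1}=0,\\ (X_t+1)\bmod2^k,&o_{t+1}=1.\end{cases}$$

Number its bits $1,\dots,k$, starting from the least significant. The *correct* action at time $t\ge1$ is the position of the lowest zero bit of $X_t$, or $\mathsf{say}_b$ if there is none.

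As long as all actions have been correct, the hidden bit $x$ is the $j$-th bit of $X_t$. The correct action is then legal for every $j$, so the optimal value is $1$. Every other action is illegal for at least one $j$:

- If the lowest zero is at $i^*$, an action $i<i^*$ is illegal for $j=i$. An action $i>i^*$ or a $\mathsf{say}$ action is illegal for $j=i^*$.
- If there is no zero, action $i$ is illegal for $j=i$, and $\mathsf{say}_{1-b}$ is always illegal.

Let $\tau$ be the time of the first incorrect action. The history is independent of $j$, so the loss is at least $\mathbb E[\gamma^{\tau+1}]/k$.

Put $t_0=0$, and let $t_1<t_2<\cdots$ be the times at which $X_t=2^k-1$. Since $X_{t_i+1}=0$, the gaps $t_i-t_{i-1}$ are i.i.d. with a finite mean $\bar t_k$. They are independent of $b$. Let $\vartheta$ be the first $t_i$ whose gap exceeds $l$.

Condition on $o_2,o_3,\ldots$, which determine $\vartheta$. If all actions before $\vartheta$ are correct, the window at $\vartheta$ contains neither the first letter nor a $\mathsf{say}$ action. It is thus the same word for both values of $b$. Hence $\tau>\vartheta$ has conditional probability at most $1/2$, even if the policy sees the time. The loss is at least

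$$\frac1{2k}\mathbb E[\gamma^{\vartheta+1}]\ge\frac1{2k}\Big(1-\frac{\mathbb E[\vartheta]+1}{H}\Big).$$

Put $\eta=2^{1-2^k}\le1/2$. A gap exceeds $l$ if the next $l$ observations contain no run of $2^k-1$ ones. By Harris's inequality for decreasing events, this has probability at least $(1-\eta)^l\ge e^{-3\eta l/2}$. Our hypothesis is $l\le(\ln H)/(2\eta)$, so Wald's identity gives

$$\mathbb E[\vartheta]\le\bar t_k\,e^{3\eta l/2}\le\bar t_kH^{3/4}.\qquad∎$$

### B.2 Proof of Theorem 3

Let $T$ be the least length of a string $W$ with $F(W)>2G(W)$. It is finite exactly when some $w$ has $\alpha(w)>1/2$. If a computable function of $\mathcal B$ bounded $T$ whenever it is finite, exhaustive search would contradict Fact 2. We may therefore choose $\mathcal B$ with $T$ finite and larger than both $f(\mathcal P_{\mathcal B})$ and any prescribed absolute constant. Put

$$M=q^T,\qquad H=M^{30}.$$

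Below, $o(1)$ refers to $M\to\infty$ and is uniform in $\mathcal B$ and in the policy.

The history is independent of the hidden randomness in the flags and trials. Given the history, a launch fails with probability $2^{-m}$, where $m$ is the number of trailing ones observed in the current idle period.

**The optimal value is at least $0.98-o(1)$.** A shortest $W$ ends in $\#$, and $F(W)$ is a positive multiple of $q^{-T}$. Typing $W$ seven times in one trial thus has hit probability $\zeta\ge\frac12M^{-14}$ and miss probability at most $\zeta/128$.

Let $m$ be least with $2^{-m}\le\zeta/100$. In each round, wait for $m$ consecutive ones, launch, type this string, and play $\mathsf{say}_b$. The ratio of the losing probability to the winning probability is at most $1/99+1/128$, so this policy wins with probability at least $0.98$. Its expected absorption time is at most

$$1+\zeta^{-1}(2^{m+1}+7T+2)=O(M^{28}).$$

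Discounting therefore costs $O(M^{28}/H)=o(1)$.

**Two estimates for a round.** Fix a policy in $\Pi_l$ with $1\le l\le M^{1/5}=H^{1/150}$. This also covers $l=0$, since the classes are nested. The value of the policy is at most its probability of winning. Both estimates below hold given $b$ and the past at the start of a round.

First, a typed string of length less than $T$ has $F\le2G$, and any other has hit probability at most $1/M$. Even given all future letters, we thus have

$$\Pr(\text{hit in this round})\le2\Pr(\text{miss in this round})+1/M.\tag{5}$$

Second, for any $j\ge1$,

$$\Pr(\text{launch after at most }j\text{ waits})\ge\tfrac12\quad\Longrightarrow\quad\Pr(\text{launch fails})\ge\tfrac1{16j}.\tag{6}$$

Indeed, $j$ fair bits contain a run of $\lceil\log_2(4j)\rceil$ ones with probability at most $1/4$. Without such a run, a launch fails with probability at least $1/(4j)$.

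For $x\in\{0,1\}^l$, let $g(x)$ be the window of $l$ waits with observations $x$. Let $\lambda$ be the probability that the policy does not wait at $g(x)$, averaged over uniform $x$.

**Case 1: $\lambda\ge M^{-1/2}$.** The windows after $l,2l,3l,\ldots$ waits use disjoint observations. The policy therefore waits at each of the first $i$ of these times with probability at most $(1-\lambda)^i$. Thus (6) applies with $j=l\lceil\sqrt M\rceil$, and the expected number of rounds is at most $32l\sqrt M$.

Sum (5) over the rounds. Since the game ends in at most one hit or miss,

$$\Pr(\mathsf{win})\le\tfrac23+32l/\sqrt M=\tfrac23+o(1).$$

**Case 2: $\lambda<M^{-1/2}$.** Let $V_b(x)$ be the probability of winning from an idle state with secret $b$, window $g(x)$, and lowered flag. Raising the flag cannot increase this probability.

The policy is stationary, so from this situation the law of its actions and of the hidden outcomes does not depend on $b$. Each hit wins for only one value of $b$. Hence $V_0(x)+V_1(x)\le1$. Condition from now on on a value $b$ with $\mathbb E_xV_b(x)\le1/2$.

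Let $A$ be the event that some idle period reaches $l$ waits before the game ends. In each round, either this happens with probability at least $1/2$, or (6) applies with $j=l$. The expected number of rounds begun before $A$ occurs or the game ends is thus at most $16l$. Summing (5) over those rounds that launch after fewer than $l$ waits gives

$$\Pr(\mathsf{win},A^c)\le\tfrac23\Pr(A^c)+16l/M.$$

In any one round, a launch after exactly $i\ge l$ waits has probability at most $\lambda$. To see this, drop the requirement that the earlier actions were waits, and note that the last $l$ observations are uniform. The probability that $A$ occurs but the same idle period ends before $2l$ waits is therefore at most $16l\cdot l\lambda$.

The $l$ observations $x$ that follow the occurrence of $A$ are uniform and independent of the past. If the idle period reaches $2l$ waits, its window at that time is $g(x)$. Consequently,

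$$\Pr(\mathsf{win},A)\le\Pr(A)\,\mathbb E_xV_b(x)+16l^2\lambda\le\tfrac12\Pr(A)+16M^{-1/10}.$$

For this value of $b$, the policy wins with probability at most $2/3+o(1)$. Averaging over $b$ gives at most $5/6+o(1)$.

In both cases, the loss is at least $0.98-5/6-o(1)$, which exceeds $1/10$ for large $M$. ∎
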